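# No Stable Spurious Minimum of the Normalized Phase Retrieval Loss Can Be Found with $o(N)$ Gradient Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local optimization in a rough landscape is believed to stall on marginally stable minima and to miss the stable ones. We prove a form of this principle for Gaussian single-index models on the $N$-sphere with $\alpha N$ samples. It holds for every algorithm that makes $o(N)$ products with the data matrix, whatever its computing power. Call an approximate critical point stable if the bulk of its Hessian is positive and bounded away from zero, and if displacing any one estimated label has a positive quadratic cost. For smooth losses under mild growth conditions, every stable point that such an algorithm can reach is replica symmetric: its cavity fields are Gaussian. For the normalized intensity loss of phase retrieval, at every $\alpha$ and every normalization, this forces the point to be the signal, up to sign. As a consequence, the probability of finding an approximate critical point of bounded loss, away from the signal and at the bottom of a quadratic well of fixed size, tends to zero. The general theorem is false for algorithms making $N$ products.

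*Keywords*: Phase Retrieval, Marginal Stability, Non-convex Optimization, Query Complexity, Cavity Method.

## 1. Introduction

The physics of glasses makes a precise prediction about failed optimization. A quench ends on *threshold states*, which are only marginally stable, even when deeper and stiffer minima exist [3, 4]. This prediction underlies the current picture of gradient descent in phase retrieval [1, 2]. In that picture the descent is trapped by threshold states, and recovery begins when their Hessian undergoes a Baik–Ben Arous–Péché (BBP) transition towards the signal. Marginality is an input of the theory, since it fixes a free parameter in the replica computation of the transition.

Bonnaire, Biroli and Cammarota [1] probe the traps with three procedures: random initialization, descent constrained to the equator, and spectral initialization. The last one reveals further traps at non-zero magnetization, whose nature they leave open. We ask whether any of these procedures, or any other, can end in a stable spurious minimum. For their loss the answer is negative at every latitude, as long as the number of gradient evaluations is sublinear in the dimension.

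### 1.1 Settings: landscapes, algorithms and states

**Landscape.** The student is a unit vector $w=(m,u)\in\mathbb R\times\mathbb R^N$ and the signal is $w^\star=(1,0)$. Thus $m$ is the magnetization, and $m=0$ is the equator. The data matrix $X=(z,G)$ has $M=\lfloor\alpha N\rfloor$ rows and independent standard Gaussian entries. We put $y_i=(z_i,\varepsilon_i)$, where the optional noise variables $\varepsilon_i$ are i.i.d., independent of $X$, and have all moments. The loss is

$$\mathcal L(w)=\frac1N\sum_{i=1}^M\ell(y_i,h_i),\qquad h=Xw .$$

Primes on $\ell$ denote derivatives in $h$. Write $r_i=\ell'(y_i,h_i)$, $f_i=\ell''(y_i,h_i)$ and $\mu=h\cdot r/N$. The spherical gradient and Hessian are

$$\operatorname{grad}\mathcal L=\tfrac1NX^{\mathsf T}r-\mu w,\qquad \mathcal H=\tfrac1NX^{\mathsf T}\operatorname{diag}(f)X-\mu\quad\text{on }w^\perp .$$

Throughout, $\ell'$ and $\ell''$ are continuous in $(y,h)$. We also assume that, for some $\Lambda(y)=C(1+|y|)^C$ with $C\ge1$,

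$$|\ell'(y,0)|\le\Lambda(y),\qquad \ell'(y,h_2)-\ell'(y,h_1)\ge-\Lambda(y)\ \text{ for }h_2\ge h_1,\qquad |\ell''|\le\Lambda(y)+C|\ell'|. \tag{1}$$

These conditions hold for the phase retrieval loss of [1],

$$\ell_a(y,h)=\frac{(h^2-z^2)^2}{2(a+z^2)},\qquad a>0, \tag{2}$$

which also satisfies $\ell_a''>-2$.

**Algorithms.** An algorithm is given $y$, a random seed, and even the direction $w^\star$. It adaptively queries products of $G$ or $G^{\mathsf T}$ with vectors of its choice, and outputs a unit vector $w$. Its computations are arbitrary measurable maps. It is *sublinear* if it makes $o(N)$ queries.

A gradient or a Hessian-vector product costs a bounded number of queries. The class therefore contains $o(N)$ steps of gradient descent with any learning rates, momentum, noise or mini-batches. It also contains the constrained descent of [1], and spectral initializations computed by power iteration.

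**States.** The state of $w$ is $(m,\mu,\hat p)$, where $\hat p$ is the empirical law of the labels $(y_i,h_i)$. Laws carry the weak topology.

**Definition 1.** A triple $(m,\mu,p)$ is *accessible* if there are a sublinear algorithm and a constant $C$ such that, for every neighbourhood $\mathcal U$ of the triple and every $\epsilon>0$,

$$\limsup_{N\to\infty}\ \mathbb P\big(\text{the state of }w\text{ lies in }\mathcal U,\ \ |\operatorname{grad}\mathcal L(w)|\le\epsilon,\ \ \|r\|_1\le CN\big)>0 .$$

The *bulk* $\rho$ of a state is the law whose Stieltjes transform $\mathcal S(\lambda)=\int\rho(dx)/(x-\lambda)$ solves

$$\lambda+\mu=-\frac1{\mathcal S}+\alpha\,\mathbb E_p\frac{f}{1+\mathcal Sf},\qquad \operatorname{Im}\lambda>0,\ \operatorname{Im}\mathcal S>0 . \tag{3}$$

It is the limiting eigenvalue distribution of $\mathcal H$ at outputs approaching the state (Appendix A.1). Let $\lambda_-=\inf\operatorname{supp}\rho$. When $\lambda_->0$, the *susceptibility* is $\chi=\int\rho(dx)/x$.

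**Definition 2.** A state is *stable* if $\lambda_->0$ and there is $b<1/\chi$ such that

$$D(y,h;s):=\ell(y,h+s)-\ell(y,h)-s\,\ell'(y,h)\ \ge\ -\tfrac b2s^2\qquad\text{for all }(y,h)\in\operatorname{supp}p,\ s\in\mathbb R. \tag{4}$$

The first condition excludes soft Hessian modes and says nothing about outliers. The second excludes soft single-sample excitations, the other form of marginality discussed in [4]. Indeed, shifting one label by $s$ while the others relax costs $D+s^2/(2\chi)$, as Appendix D makes precise. For the loss (2), condition (4) holds automatically when $\chi<1/2$.

### 1.2 Prior analyses of threshold states

For phase retrieval, marginality has been supported by simulations and by analogy with spin glasses [1, 2]. The Kac–Rice method counts minima and gives conditions under which the landscape is trivial [5, 6], but it does not identify the minima that an algorithm selects.

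Dynamical mean-field theory is rigorous for a fixed number of steps [7], and Montanari and Wang [8] describe the Hessian in that regime. Bosch [9] passes to long times under a hypothesis of local strong convexity. For approximate message passing, Chen, Shen and Xu [10] reach $N^{1/3}$ steps, up to logarithms.

The closest results concern spin glasses, where stable optima were conjectured to be hard to find [11]. Huang and Sellke [12] proved such hardness for low-degree polynomials in the Sherrington–Kirkpatrick model. They also proved it for Langevin dynamics of spherical models without external field, over dimension-free times; see also [13]. Our results concern empirical risks with a planted signal. They allow unstable algorithms running for any sublinear number of steps, and they identify the stable states that remain possible.

Several of our tools have a long history. The query model has been used for linear problems [14, 15]. Gaussian conditioning is due to Bolthausen [16], and our version is close to that of [17]. We adapt the leave-out form of the cavity method [18]. Interpolating between correlated instances is a device familiar from overlap gap arguments [19].

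## 2. Summary of our contributions

We obtain three results, each valid at every $\alpha>0$.

I. **Accessible stable states are replica symmetric.** For every loss satisfying (1), the cavity field $h+\chi r$ of such a state is exactly Gaussian. Its label law is then fixed by two numbers, which solve explicit equations (Theorem 1).

II. **Even losses have no accessible stable state on the equator.** This follows from I and the Gaussian Poincaré inequality (Corollary 1).

III. **In phase retrieval, only the signal is both accessible and stable.** For the loss (2) and every $a>0$, the conclusion of II extends to all $|m|<1$ (Theorem 2). In geometric terms, no sublinear algorithm finds a spurious quadratic well of bounded loss (Theorem 3).

The main step converts an arbitrary sublinear algorithm, which may be chaotic, into a continuous algorithm in a much larger dimension that reaches the same state. Result III also needs a new Gaussian inequality for the loss (2).

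## 3. A motivating example

The obstruction concerns algorithms. The landscape itself may well contain the forbidden states.

**Proposition 1.** *Let $\alpha=9$. There is $\nu\ge12$ such that, for the even loss $\ell(h)=-\nu^{-2}\cos(\nu h)$, a stable state with $m=0$ satisfies Definition 1 with $N$ queries in place of $o(N)$.*

*Proof.* The ball of radius $R=12\cdot14^9$ in $\mathbb R^N$ contains $14^M$ points at mutual distance at least $12$. Cut $\mathbb R/2\pi\mathbb Z$ into $13$ equal arcs. Two of the points have images under $G$ that fall in the same arc in all $M$ coordinates. Their difference $v$ satisfies $12\le|v|\le2R$ and $1-\cos (Gv)_i<0.12$ for all $i$.

Choose $\nu$ in the support of a limit law of $|v|$. Along a subsequence, with probability bounded below, $|v|$ is so close to $\nu$ that the minimizer of $\mathcal L$ on the equator has $M^{-1}\sum_i(1-f_i)\le1/8$. This minimizer can be computed after $N$ queries, which reveal $G$. Its gradient has norm $|z\cdot r|/N\to0$, because $r$ is independent of $z$. Moreover $|\mu|\le12/\nu+o(1)$.

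Take a limit state in the support of these outcomes. The function

$$\beta\mapsto\alpha\,\mathbb E\frac{\beta f}{\beta+f}-\beta-\mu$$

is concave on $(1,\infty)$ and tends to $-\infty$. It is at least $3/2$ at $\beta=2$, since $2f/(2+f)\ge\frac23-\frac43(1-f)$ on $[-1,1]$. By the description of the support in [21], its decreasing branch parametrizes a half-line to the left of $\operatorname{supp}\rho$, with $\beta=1/\mathcal S$. Hence $\lambda_-\ge3/2$ and $1/\chi>2$. Condition (4) holds with $b=1$. ∎

Corollary 1 below shows that no sublinear algorithm reaches this state. The order of the query bound is therefore optimal.

## 4. Theory of the accessible stable states

### 4.1 Gaussian cavity fields

Consider a stable state. By (4), $f\ge-b>-1/\chi$ on the support of $p$. We may thus evaluate (3) and its derivative at $\lambda=0$. Since $\mathcal S'(0)>0$, this gives

$$\mu=\alpha\,\mathbb E\frac{f}{1+\chi f}-\frac1\chi,\qquad \alpha\,\mathbb E\Big(\frac{\chi f}{1+\chi f}\Big)^2<1 . \tag{5}$$

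The inequality is the de Almeida–Thouless condition [22].

**Theorem 1.** *Let $\ell$ satisfy (1), let $(m,\mu,p)$ be accessible and stable, and put $\sigma^2=1-m^2$. Then, under $p$,*

$$h+\chi\,\ell'(y,h)=mz+\sigma\xi, \tag{6}$$

*where $\xi$ is standard Gaussian and independent of $y$. In addition to (5), the state satisfies*

$$\alpha\,\mathbb E[zr]=\mu m,\qquad \alpha\chi^2\,\mathbb E[r^2]=\sigma^2 . \tag{7}$$

*If $\sigma>0$, then $\ell''(y,\cdot)\ge-b$ on all of $\mathbb R$ for almost every $y$, so that (6) determines $h$.*

*Proof.* Appendices A and B establish (6), together with $\alpha\mathbb E[zr]=\mu m$ and $\alpha\mathbb E[hr]=\mu$. We deduce the rest here.

Suppose $\sigma>0$, and let $J_y=\{h:(y,h)\in\operatorname{supp}p\}$. Adding two instances of (4) shows that $h\mapsto h+\chi\ell'(y,h)$ has secant slopes at least $1-\chi b>0$ on the closed set $J_y$. Its image is therefore closed. By (6), the image has full Gaussian measure for almost every $y$, so it is $\mathbb R$. The inverse map is continuous and unbounded in both directions. Hence $J_y=\mathbb R$, which proves the last claim.

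It follows that $r$ is a Lipschitz function of the cavity field, with derivative $f/(1+\chi f)$. Gaussian integration by parts and (5) give

$$\mu=\alpha\,\mathbb E[(mz+\sigma\xi-\chi r)\,r]=\mu m^2+\sigma^2\Big(\mu+\frac1\chi\Big)-\alpha\chi\,\mathbb E[r^2].$$

This identity also holds when $\sigma=0$, and it yields (7). ∎

The proof of (6) has three stages.

1. We run $k$ copies of the algorithm as a single algorithm in dimension $kN$. A change of measure of entropy $o(N)$ per copy keeps them synchronized. As $k\to\infty$ with $N$ fixed, the output becomes a continuous function of the data.
2. We resample a fraction $\delta$ of the data. Stability makes the loss convex in the directions that the algorithm has not explored. Continuity and exchangeability then force the output to move by only $O(\sqrt\delta)$.
3. Linear response identifies $h+\chi r$ on the resampled rows with the prediction of an output that never saw those rows. That prediction is Gaussian.

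### 4.2 Even losses on the equator

**Corollary 1.** *If $\ell$ satisfies (1) and is even in $h$, no accessible state with $m=0$ is stable.*

*Proof.* Otherwise $r$ is an odd function of $\xi$ for almost every $y$, by Theorem 1. The Gaussian Poincaré inequality and (7) then give

$$1=\alpha\chi^2\,\mathbb E[r^2]\le\alpha\,\mathbb E\Big(\frac{\chi f}{1+\chi f}\Big)^2,$$

which contradicts (5). ∎

## 5. Analysis of the phase retrieval landscape at every latitude

### 5.1 Stable states

Away from the equator the signal acts as an external field. The conditional mean of $r$ no longer vanishes, and the preceding argument fails. For the loss (2), the following inequality replaces it. It is proved in Appendix C.

**Lemma 1.** *Let $a>0$ and $0<\chi\le1/2$. Define $\psi(x,z)=x-h$, where $h$ solves $h+\chi\ell_a'(z,h)=x$. If $(x,z)$ are jointly Gaussian, standard, and have correlation $m\in(-1,1)$, then*

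$$\mathbb E[\psi^2]\le(1-m^2)\,\mathbb E[(\partial_x\psi)^2].$$

With $z$ and $\xi$ independent standard Gaussians, set

$$\alpha_0(a)=2\Big/\ \mathbb E\min_{h}\Big[\Big(\frac{3h^2-z^2}{3h^2+a}\Big)^2+(h-\xi)^2\Big].$$

This is finite, because the minimum is almost surely positive.

**Theorem 2.** *Let $\ell=\ell_a$, with any $a>0$ and $\alpha>0$. No accessible state with $|m|<1$ is stable. In particular, every such state has $\lambda_-\le0$ or $\chi\ge1/2$. If $m=0$ and $\alpha>\alpha_0(a)$, then $\lambda_-\le0$.*

*Proof.* Suppose that the state is stable. The last claim of Theorem 1, at $h=0$ and large $z$, gives $b\ge2$. Hence $\chi<1/2$. By (6), Lemma 1 applies with $\psi=\chi r$ and $\partial_x\psi=\chi f/(1+\chi f)$. Then (7) and (5) give

$$\sigma^2=\alpha\,\mathbb E[\psi^2]\le\sigma^2\alpha\,\mathbb E[(\partial_x\psi)^2]<\sigma^2,$$

a contradiction. The second assertion follows because (4) holds when $\chi<1/2$.

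Now suppose that $m=0$, $\lambda_->0$ and $\chi\ge1/2$. The imaginary part of (3) gives $\alpha\,\mathbb E|\mathcal Sf/(1+\mathcal Sf)|^2<1$. Let $\lambda$ approach the point of $(-\infty,0]$ at which $\mathcal S=1/2$. By Fatou's lemma,

$$\alpha\,\mathbb E\Big(\frac{3h^2-z^2}{3h^2+a}\Big)^2=\alpha\,\mathbb E\Big(\frac f{2+f}\Big)^2\le1 .$$

Lemma A1(b) couples $(z,h)$ to a Gaussian $\xi$ independent of $z$, with $\alpha\mathbb E(h-\xi)^2\le1$. Adding the two bounds gives $\alpha\le\alpha_0(a)$. ∎

### 5.2 Quadratic wells

The two kinds of soft excitation can be combined into a single statement about the finite-dimensional landscape.

**Theorem 3.** *Let $\ell=\ell_a$. Fix positive numbers $a,\alpha,\gamma,R,L,\eta$ and a sequence $\epsilon_N\to0$. For every sublinear algorithm, the probability that its output $w$ satisfies both conditions below tends to zero:*

1. *$|m|\le1-\eta$, $\ \mathcal L(w)\le L$ and $|\operatorname{grad}\mathcal L(w)|\le\epsilon_N$;*
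2. *$\mathcal L(w')\ge\mathcal L(w)+\frac\gamma2|w'-w|^2-\epsilon_N$ for every unit vector $w'$ with $|w'-w|\le R$.*

Appendix D shows that such a well produces a stable state, which Theorem 2 forbids. The proof only displaces $w$ in directions orthogonal to the signal. It therefore also covers wells within the equator that are unstable towards $\pm w^\star$.

## 6. Discussion and perspectives

**Marginality does not depend on the optimizer.** A limit of local minima has $\lambda_-\ge0$. If it is accessible and spurious, Theorem 2 leaves two possibilities: a gapless Hessian, or a failure of the single-sample condition (4), with $\chi\ge1/2$. On the equator and above $\alpha_0(a)$, only the first remains. This is the condition $\lambda_-=0$ imposed in [1, 2].

**Spectral initialization does not lead to stiffer traps.** The traps at finite magnetization reported in [1] fall under the same theorem as those on the equator. Arguments that assume convergence to a locally strongly convex minimum cannot describe the failed runs of this model.

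**A well certifies recovery.** Apart from the bound on $m$, the conditions of Theorem 3 do not involve the signal. If a sublinear algorithm meets them, then its output is close to $\pm w^\star$, outside an event of vanishing probability.

**What remains open.** We do not compute the label law of the threshold states, and hence not their BBP threshold. The alternative $\chi\ge1/2$ is excluded only in the range stated in Theorem 2. We do not prove that spurious wells exist for $\ell_a$, as Proposition 1 concerns another loss. Continuous-time flows are covered only through discretizations with $o(N)$ steps.

## Appendix A. From sublinear algorithms to continuous ones

We write "w.h.p." for "with probability tending to one". Constants $C$ never depend on the dimension. We freely use standard concentration and singular value bounds for Gaussian matrices.

### A.1 Transcripts

After adding dummy queries and orthogonalizing, we may assume that the algorithm asks for

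$$Ga_1,\ G^{\mathsf T}b_1,\ \dots,\ Ga_K,\ G^{\mathsf T}b_K,\qquad K=o(N),$$

where $A=(a_j)$ and $B=(b_j)$ have orthonormal columns. Appending two queries, we may also assume $u\in\operatorname{span}A$ and $r\in\operatorname{span}B$.

Let $\Gamma$ be an independent $K\times K$ standard Gaussian matrix, and set

$$\xi_j=P^\perp_{b_1,\dots,b_{j-1}}Ga_j+\sum_{i<j}\Gamma_{ji}b_i,\qquad \zeta_j=P^\perp_{a_1,\dots,a_j}G^{\mathsf T}b_j+\sum_{i\le j}\Gamma_{ij}a_i. \tag{8}$$

Each query reveals the projection of $G$ on a subspace determined by the past and orthogonal to everything revealed before. The *transcript* $\omega=(\xi_1,\zeta_1,\dots,\xi_K,\zeta_K)$ is therefore a standard Gaussian vector, independent of $y$ and of the seed. Given $y$ and the seed, each query is a function of the earlier entries of $\omega$.

Write $\Xi=(\xi_j)$ and $Z=(\zeta_j)$. Equation (8) gives

$$GA=\Xi+BU,\qquad G^{\mathsf T}B=Z+AV,\qquad U=Z^{\mathsf T}A-\Gamma^{\mathsf T},\qquad V=\Xi^{\mathsf T}B-\Gamma. \tag{9}$$

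Here $\Gamma_{ij}=a_i\cdot\zeta_j$ for $i\le j$, and $\Gamma_{ij}=\xi_i\cdot b_j$ for $i>j$. For fixed $A$ and $B$, the matrices $U$ and $V$ are thus linear in $\omega$, with Frobenius norms at most $2|\omega|$.

Given the transcript, $P_B^\perp GP_A^\perp$ has the law of $P_B^\perp\widetilde GP_A^\perp$, where $\widetilde G$ is a fresh Gaussian matrix. We use this in two ways.

* Let $\mathcal V$ be the orthogonal complement of the columns of $A$ and of $G^{\mathsf T}B$. This *unexplored space* has codimension at most $2K$. On it, $G$ is a fresh Gaussian map into $(\operatorname{span}B)^\perp$.
* The matrix $G$ differs from $\widetilde G$ by rank at most $2K$. Silverstein and Bai [20] show that, for independent real weights $f$ with a limiting empirical law, the eigenvalue distribution of $N^{-1}\widetilde G^{\mathsf T}\operatorname{diag}(f)\widetilde G-\mu$ converges to the solution of (3). The same therefore holds for $G$, for any weights determined by the transcript.

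W.h.p. we have $\|\Gamma\|=o(\sqrt N)$ and $\|\Xi\|\le C\sqrt N$, and all singular values of $Z$ are $(1+o(1))\sqrt N$.

**Lemma A1.** *(a) W.h.p., $\sqrt N|r|\le C(|G^{\mathsf T}r|+\|r\|_1)$.*

*(b) An accessible state with $m=0$ can be coupled to a standard Gaussian $\xi$, independent of $y$, so that $\alpha\mathbb E(h-\xi)^2\le1$.*

*Proof.* (a) By (9),

$$(1-o(1))\sqrt N|r|\le|G^{\mathsf T}r|+|\Xi^{\mathsf T}r|.$$

For a small constant $c$, w.h.p. every set of $cN$ rows of $\Xi$ has operator norm at most $\sqrt N/2$. Apply this to the $cN$ largest entries of $r$. The other entries have Euclidean norm at most $\|r\|_1/\sqrt{cN}$.

(b) Put $\theta=A^{\mathsf T}u$. By (9), $|Gu-\Xi\theta|\le(1+o(1))\sqrt N$. The empirical law of $(y,\Xi\theta)$ approaches that of $(y,|\theta|\xi)$ uniformly in $|\theta|\le1$. Indeed, deviations have probability $e^{-cN}$, while nets of fixed mesh have $e^{o(N)}$ points. Now pass to a limit of the joint laws. ∎

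### A.2 Synchronizing the transcript

Fix an accessible state. Below, $\epsilon$ denotes a quantity that tends to zero as $N\to\infty$ and may change from line to line.

A diagonal argument and Lemma A1(a) provide a sequence of dimensions $N$ with the following property. There are values of $y$ and of the seed, with $\sum_i\Lambda(y_i)^4\le CN$, and a set of transcripts of measure at least $1/N$ on which:

* the state is within $\epsilon$ of $(m,\mu,p)$, and $|\operatorname{grad}\mathcal L|\le\epsilon$;
* the norms $|h|,|r|,\|\Xi\|,\|Z\|,\|U\|,\|V\|$ are at most $C\sqrt N$.

We fix these values of $y$ and of the seed.

Put $\theta=A^{\mathsf T}u$ and $\phi=B^{\mathsf T}r$. The vector

$$\big(\theta,\ \phi/\sqrt N,\ U\theta/\sqrt N,\ V\phi/N\big)$$

lies in a ball of radius $C$ in $\mathbb R^{4K}$. Cut this ball into $(C/\epsilon)^{4K}$ cells of diameter $\epsilon$, with $\epsilon\to0$ so slowly that $K\log(1/\epsilon)=o(N)$. Keeping the most likely cell leaves a set $\mathcal B$ of transcripts of measure $e^{-I}$, where $I=o(N)$.

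Let $\mathsf T$ be the increasing triangular map that sends the Gaussian measure to the Gaussian measure conditioned on $\mathcal B$. The first $j$ coordinates of $\mathsf T(\omega)$ depend only on the first $j$ coordinates of $\omega$. Talagrand's inequality for triangular maps [23, 24] bounds the mean squared displacement by twice the relative entropy. Hence

$$\mathbb E|\mathsf T(\omega)-\omega|^2\le2I=o(N). \tag{10}$$

### A.3 The lifted algorithm

Let $n=kN$. We define an algorithm with $2K$ queries whose input is a $kM\times n$ Gaussian matrix $\mathbf G$, together with its auxiliary matrix $\boldsymbol\Gamma$. The labels $\mathbf y$ consist of $k$ repetitions of $y$.

Split each transcript vector into $k$ blocks, which gives $\omega^1,\dots,\omega^k$. A superscript $c$ on any other object means that the original algorithm computes it from $\mathsf T(\omega^c)$. The lifted algorithm queries the stacked vectors

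$$\mathbf a_j=k^{-1/2}(a_j^c)_{c\le k},\qquad \mathbf b_j=k^{-1/2}(b_j^c)_{c\le k}.$$

These are orthonormal. Since $\mathsf T$ is triangular, they depend only on the past. By A.1 the $\omega^c$ are independent standard Gaussians, and so every $\mathsf T(\omega^c)$ lies in $\mathcal B$ almost surely. The outputs are

$$\mathbf u=k^{-1/2}(u^c)_c,\qquad \mathbf h=(h^c)_c,\qquad \mathbf r=(r^c)_c,\qquad\mathbf f=(f^c)_c .$$

**Lemma A2.** *Fix $N$ and let $k\to\infty$.*

*(a) W.h.p.,*

$$|m\mathbf z+\mathbf G\mathbf u-\mathbf h|\le\epsilon\sqrt n,\qquad |n^{-1}\mathbf G^{\mathsf T}\mathbf r-\mu\mathbf u|\le\epsilon. \tag{11}$$

*(b) There are sets $\mathcal G_k$ of inputs, of probability tending to one, on which the output is continuous in the following sense. Two sequences of inputs in $\mathcal G_k$ at Euclidean distance $o(\sqrt k)$ give outputs $\mathbf u$ at distance $o(1)$.*

*Proof.* (a) By (10) and the law of large numbers, w.h.p.

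$$k^{-1}\sum_c|\mathsf T(\omega^c)-\omega^c|^2\le\epsilon^2N.$$

The linearity noted after (9) shows that $\mathbf U/\sqrt k$ is within $\epsilon\sqrt N$ of $k^{-1}\sum_cU^c$. The same holds for $\mathbf V$.

Take $\theta=\theta^1$. All blocks lie in one cell, so $|\mathbf u-\mathbf A\theta|\le\epsilon$ and $|k^{-1/2}\mathbf U\theta-U^c\theta^c|\le\epsilon\sqrt N$. By (9), block $c$ of $\mathbf{GA}\theta$ is therefore within $\epsilon\sqrt N+|\mathsf T(\omega^c)-\omega^c|$ of

$$\Xi^c\theta^c+B^cU^c\theta^c=h^c-m^cz .$$

Summing squares proves the first bound.

Similarly, take $\phi=\phi^1$. Then $|\mathbf r-\sqrt k\,\mathbf B\phi|\le\epsilon\sqrt n$. Block $c$ of $\mathbf G^{\mathsf T}\mathbf B\phi$ is within $\epsilon N+C\sqrt N|\mathsf T(\omega^c)-\omega^c|$ of

$$Z^c\phi^c+A^cV^c\phi^c=N\mu u^c+O(\epsilon N).$$

This proves the second bound.

(b) The queries and the output $u$ of one block are finitely many bounded measurable functions. Each is defined on a Euclidean space that does not depend on $k$. By Lusin's theorem, for every $j$, each is uniformly continuous on a compact set of measure at least $1-1/j$.

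Let $\mathcal G_k$ require $\|\mathbf G\|\le C\sqrt n$ and $\|\boldsymbol\Gamma\|\le\sqrt k$. Let it also require that at most $2k/j$ blocks fall outside each of these compact sets, for all $j\le j_k$. If $j_k\to\infty$ slowly enough, then $\mathbb P(\mathcal G_k)\to1$.

We now argue by induction over the queries. Suppose the two transcripts so far differ by $o(\sqrt k)$. Then all but $o(k)$ of their blocks differ by $o(1)$. Uniform continuity shows that the next queries differ by $o(1)$. By (8), the next transcript entries differ by $o(\sqrt k)$. The same argument applies finally to $\mathbf u$. ∎

## Appendix B. Derivation of the cavity fields

Assume now that the state is also stable. Increase $b$ slightly, so that $0<b<1/\chi$ and $f>-b$ on $\operatorname{supp}p$. Fatou's lemma gives $\mathbb E_pr^2<\infty$, and (1) then gives $\mathbb E_pf^2<\infty$. Write $[x]_L$ for $x$ clipped to $[-b,L]$.

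All statements below hold w.h.p. as $k\to\infty$, for large fixed $N$. We drop the boldface.

### B.1 Convexity on the unexplored space

**Lemma B1.** *There are $\gamma,\eta_0,L_0>0$, depending only on the state, with the following property. Call $d\in[-b,\infty)^{kM}$ admissible if $d_i\ge[f_i]_{L_0}-\eta_0$ for all but $\eta_0n$ indices. Then, simultaneously for all admissible $d$ and all $v\in\mathcal V$,*

$$\frac1n\sum_id_i(Gv)_i^2\ge(\mu+\gamma)|v|^2 .$$

*Proof.* By (5), the function $\beta\mapsto\alpha\mathbb E[\beta f/(\beta+f)]-\beta$ equals $\mu$ at $1/\chi$ and has negative derivative there. We can thus choose $\beta\in(b,1/\chi)$, $L_0$ and $\gamma>0$ so that its value, with $[f]_{L_0}$ in place of $f$, is at least $\mu+3\gamma$.

We use Gordon's min–max comparison [25] in the following form. Let $\widetilde G:\mathcal V\to\mathcal W$ be a standard Gaussian map and let $\mathcal K\subset\mathcal W$ be compact. Then

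$$\mathbb P(\widetilde Gv\in\mathcal K\text{ for some unit }v)\le2\,\mathbb P(\operatorname{dist}(g,\mathcal K)\le|g'|),$$

where $g$ and $g'$ are independent standard Gaussians in $\mathcal W$ and $\mathcal V$. This is the comparison applied to $\min_{|v|=1,\,x\in\mathcal K}\max_{|\varphi|=1}\varphi\cdot(\widetilde Gv-x)$.

Condition on the transcript and take $\mathcal W=(\operatorname{span}B)^\perp$. Let $\mathcal K$ consist of the $x\in\mathcal W$ such that $|x|\le C\sqrt n$ and $\sum_i d_ix_i^2\le(\mu+\gamma)n$ for some admissible $d$. Completing squares gives

$$\sum_id_ix_i^2\ge\sum_i\frac{\beta d_i}{\beta+d_i}\,g_i^2-\beta|x-g|^2 .$$

The map $d\mapsto\beta d/(\beta+d)$ is increasing, bounded and Lipschitz on $[-b,\infty)$. The vector $g$ is a standard Gaussian vector of $\mathbb R^{kM}$ with a fixed number $K$ of components removed.

Suppose that $|x-g|\le|g'|=(1+o(1))\sqrt n$. The law of large numbers and Cauchy–Schwarz bound the right side below by

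$$n\big(\mu+3\gamma-C\sqrt{\eta_0}-\epsilon\big),$$

uniformly in $d$. For small $\eta_0$, this excludes $x\in\mathcal K$. ∎

### B.2 Resampling moves the output by $O(\sqrt\delta)$

Let $S$ be the set of rows in the first $\lfloor\delta k\rfloor$ blocks. Run the lifted algorithm on three matrices, indexed by $j=0,1,2$, with a common auxiliary matrix. Outside $S$ they share the same rows $G_\circ$. On $S$, matrix $j$ equals

$$W_*\cos\vartheta+W_j\sin\vartheta,$$

where $W_*,W_0,W_1,W_2$ are independent standard Gaussian matrices. Superscripts now denote the run.

The three runs are exchangeable. The function $\Delta_k(\vartheta)=\mathbb E|u^2-u^1|$ vanishes at $0$. It is continuous, because each input has a fixed law and bounded measurable functions can be approximated in $L^1$ by continuous ones.

Put $e=u^2-u^1$, and let $P$ project on the unexplored space of run $0$. For any sequence $\vartheta=\vartheta_k$, we claim that

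$$|u^i-u^j|-\Delta_k(\vartheta)\to0\quad(i\ne j),\qquad |e-Pe|\to0 \tag{12}$$

in probability.

By Gaussian isoperimetry, two sets whose probabilities are bounded below lie at distance $O(1)$. Lemma A2(b) therefore shows that any fixed Lipschitz function of the three outputs concentrates. This gives the first claim.

For the second, condition on everything except $W_1$ and $W_2$. Then $u^1$ and $u^2$ are i.i.d., and the same argument shows that their components along any fixed unit vector concentrate. Apply this to an orthonormal basis of $\ker P$, which has at most $2K$ elements.

Let $\dot h$ and $\dot r$ be the restrictions of $h^2-h^1$ and $r^2-r^1$ to the complement of $S$. Since $S$ is a union of blocks, $|r_S^j|\le C\sqrt{\delta n}$. Subtracting two copies of (11) gives

$$|\dot h-G_\circ e|\le\epsilon\sqrt n,\qquad|n^{-1}G_\circ^{\mathsf T}\dot r-\mu e|\le C\sqrt\delta+\epsilon. \tag{13}$$

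Hence

$$n^{-1}\dot h\cdot\dot r-\mu|e|^2\le C\sqrt\delta\,|e|+\epsilon. \tag{14}$$

For a lower bound, let $q_i=\dot r_i/\dot h_i$, read as $f_i^1$ when $\dot h_i=0$. Set $d_i=[q_i]_{L_0}$ outside $S$, and $d_i=0$ on $S$. Then

$$\dot h_i\dot r_i\ge d_i\dot h_i^2-\Psi_i,\qquad\Psi_i=(-b\dot h_i^2-\dot h_i\dot r_i)_+ .$$

The defect $\Psi_i$ is a continuous function of $(y_i,h_i^1,h_i^2)$. By (1), it is at most $\Lambda(y_i)^2/(4b)$. By (4), it vanishes when both label pairs lie in $\operatorname{supp}p$. Both label laws tend to $p$, and $\Lambda^2$ is uniformly integrable. Therefore $\sum_i\Psi_i\le\epsilon n$.

By (11) and (12), outside $S$ the vectors $h^1$ and $h^2$ lie within $C(\Delta_k+\epsilon)\sqrt n$ of $h^0$. The label laws are tight, and $\ell''$ is uniformly continuous on compact sets. Hence there is $\Delta_0>0$, independent of $N$ and $\delta$, such that $d$ is admissible for run $0$ whenever $\Delta_k\le\Delta_0$ and $\delta$ is small. In that case, Lemma B1 and (12)–(14) give

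$$\gamma|e|^2\le C\sqrt\delta\,|e|+\epsilon .$$

Thus, for $N$ large given $\delta$, the bound $\Delta_k(\vartheta)\le\Delta_0$ implies $\Delta_k(\vartheta)\le C_1\sqrt\delta$ for large $k$. Take $\delta$ with $C_1\sqrt\delta<\Delta_0$. The continuous function $\Delta_k$ then cannot take the value $\Delta_0$. Consequently, at $\vartheta=\pi/2$,

$$|u^i-u^j|\le C\sqrt\delta. \tag{15}$$

### B.3 Linear response

Set $\vartheta=\pi/2$, so that run $j$ uses the rows $W_j$. Take $L\ge L_0$ large. In this subsection, $o(\cdot)$ refers to the limits $k\to\infty$, $N\to\infty$, $\delta\to0$ and $L\to\infty$, in that order.

Let $W$ stack $W_2$ and $-W_1$, and let $c$ stack $r^2_S$ and $r^1_S$. The matrix $W$ is independent of run $0$. By (11),

$$n^{-1}G_\circ^{\mathsf T}\dot r-\mu e=-n^{-1}W^{\mathsf T}c+O(\epsilon). \tag{16}$$

Put $F=\operatorname{diag}([f^0_i]_L)_{i\notin S}$. Let $H$ be the compression of $n^{-1}G_\circ^{\mathsf T}FG_\circ-\mu$ to the range of $P$. Lemma B1 gives $H\succeq\gamma$. We extend $H^{-1}$ by zero on $\ker P$.

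By A.1, $n^{-1}\operatorname{Tr}H^{-1}=\chi+o(1)$. The matrix $W$ has $O(\delta n)$ rows and is independent of $H$. Concentration of quadratic forms and a net argument then give

$$\|n^{-1}WH^{-1}W^{\mathsf T}-\chi\|=o(1). \tag{17}$$

We next bound the nonlinear remainder $E=\dot r-FG_\circ e$. Among the indices outside $S$, define

$$T_1=\{i:f_i^0\notin[-b,L]\},\qquad T_2=\{i:|q_i-f_i^0|>1/L\},\qquad T=T_1\cup T_2 .$$

The set $T_1$ is independent of $W$, and $|T_1|/n\le\alpha\,p(f\ge L)+\epsilon$. By (15), $|T_2|/n\to0$ as $\delta\to0$ at fixed $L$.

Outside $T$, equations (13) and (15) give

$$|E_{T^c}|\le CL^{-1}\sqrt{\delta n}+L\epsilon\sqrt n,\qquad|\dot r_{T^c}|\le CL\sqrt{\delta n}.$$

W.h.p., every vector $x$ supported on a sufficiently small fraction of the rows satisfies $|G_\circ^{\mathsf T}x|\ge\frac12\sqrt n|x|$. Applying this to $\dot r_T$ in (13) gives $|\dot r_T|\le CL\sqrt{\delta n}$. Hence $|E_T|\le CL\sqrt{\delta n}$.

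Now let $J=n^{-1}G_\circ H^{-1}W^{\mathsf T}$, which has bounded norm. Given run $0$, its restriction to a fixed set $T'$ of rows satisfies

$$\|J_{T'}\|\le C\big(\sqrt{|T'|/n}+\sqrt\delta+s\big)$$

with probability at least $1-e^{-ns^2/2}$. Use this directly for $T_1$, and with a union bound over small sets for $T_2$. Since $L^2p(f\ge L)\to0$, we obtain $L\|J_T\|=o(1)$. Therefore

$$|J^{\mathsf T}E|=o(\sqrt{\delta n}). \tag{18}$$

Apply $WH^{-1}$ to (16). By (12), (17) and (18),

$$We+\chi c=o(\sqrt{\delta n}).$$

Keep the rows belonging to $W_2$, and use (11) for run $2$. This gives

$$h_S^2+\chi r_S^2=mz_S+W_2u^1+o(\sqrt{\delta n}). \tag{19}$$

The vector $u^1$ is independent of $W_2$ and has norm $\sigma+o(1)$. Every block in $S$ has label law $p+o(1)$. Comparing the empirical laws of the two sides of (19), jointly with $y$, proves (6).

It remains to pass to the limit in two identities that hold in every block:

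$$z\cdot r/N=\mu m+O(\epsilon),\qquad h\cdot r/N=\mu+O(\epsilon).$$

The variable $zr$ is uniformly integrable, because $r$ is bounded in $L^2$ and $z$ in $L^4$. By (1), $hr\ge-2\Lambda|h|$, and so

$$h^2+r^2\le C\big((h+\chi r)^2+\Lambda^2\big).$$

By (19), the right side is uniformly integrable on $S$. Hence $\alpha\mathbb E[zr]=\mu m$ and $\alpha\mathbb E[hr]=\mu$. This completes the proof of Theorem 1. ∎

## Appendix C. Proof of Lemma 1

### C.1 Integration by parts along hyperbolas

Put $t=2\chi\in(0,1]$ and $\sigma^2=1-m^2$. The equation defining $\psi$ is

$$(a+z^2)\psi=th(h^2-z^2),\qquad h=x-\psi. \tag{20}$$

Let $q=a+(1-t)z^2+3th^2$, so that $q\ge a$. Differentiating (20) in $a$ gives $\partial_a\psi=-\psi/q$. Since $\psi$ is homogeneous of degree one in $(x,z,\sqrt a)$,

$$x\psi_x+z\psi_z=(1+2a/q)\,\psi. \tag{21}$$

The ratio

$$\kappa:=\frac{\psi}{x^2-z^2}=\frac{th(a+z^2)}{(a+z^2+th^2)^2-t^2h^2z^2}$$

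is smooth. Both $\psi$ and $\kappa$, together with their derivatives, have polynomial growth.

The vector field $\mathcal D=x\partial_x-z\partial_z$ is divergence free and preserves $xz$. Integration by parts against the density of $(x,z)$ therefore gives

$$\mathbb E[(x^2-z^2)\Theta]=\sigma^2\,\mathbb E[\mathcal D\Theta].$$

Choose $\Theta=\kappa\psi$, so that the left side is $\mathbb E[\psi^2]$. Using (21),

$$\mathcal D\Theta=2\kappa\,\mathcal D\psi-2(x^2+z^2)\kappa^2=4x\kappa\psi_x-4x^2\kappa^2-\frac{4a\kappa\psi}q .$$

It follows that

$$\mathbb E[\psi_x^2]-\frac{\mathbb E[\psi^2]}{\sigma^2}=\mathbb E(\psi_x-2x\kappa)^2+4a\,\mathbb E\frac{\psi^2/q}{x^2-z^2}.$$

The pair $(x,z)$ is exchangeable, and $\psi^2/q$ is even in each variable. It thus suffices to prove

$$\frac{\psi^2}q(x,z)\ \ge\ \frac{\psi^2}q(z,x)\qquad\text{for }x>z>0. \tag{22}$$

### C.2 Exchanging the two labels

Let $h\in(z,x)$ solve (20) at $(x,z)$. Put

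$$s=x-h,\qquad e=h-z,\qquad\Sigma=x+z,\qquad c_1=a+(1-t)z^2,\qquad c_2=a+(1-t)x^2 .$$

Then $c_1\le c_2$ and $(a+z^2)s=teh(h+z)$. The left side of (22) is $s^2/q_1$, where $q_1=c_1+3th^2$.

At the exchanged point, the solution of (20) is the root $g\in(z,x)$ of

$$\Phi(v)=(a+x^2)(v-z)+tv(v^2-x^2).$$

This function is increasing and convex for $v>0$, with $\Phi'(v)=c_2+3tv^2$. The right side of (22) is $Q(g)$, where $Q(v)=(v-z)^2/\Phi'(v)$. The function $Q$ increases for $v>z$.

Compare $g$ with $\bar g=z+s$, and set $\bar q=\Phi'(\bar g)$. We have $h+\bar g=\Sigma$, $\bar g+x=\Sigma+s$ and $h+z=\Sigma-s$. These identities give

$$\Phi(\bar g)=\Sigma\,[s^2+se-te(2s-e)]\ge t\Sigma(s^2-se+e^2),\qquad q_1-\bar q\le3t\Sigma(e-s). \tag{23}$$

In particular $g<\bar g$. If $e\le s$, then $Q(g)\le Q(\bar g)=s^2/\bar q\le s^2/q_1$, as required.

Suppose now that $e>s$. By homogeneity we may take $s=1$. Then

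$$c_2\ge c_1=t\,[e(z+e)(2z+e)-z^2]\ge te^3 .$$

For $v=z+\theta$ with $0<\theta\le1$, this yields

$$\theta\,(\log Q)'(v)\ge2-\frac{6\theta^2+6z\theta}{e^3+3\theta^2+6z\theta}\ge\min\Big(1,\frac{2e^3}{e^3+3}\Big)=:\nu .$$

Convexity gives $\bar g-g\ge\Phi(\bar g)/\bar q$. Hence, by (23),

$$\log\frac{Q(\bar g)}{Q(g)}\ge\frac{t\Sigma}{\bar q}\,\nu\,(1-e+e^2),\qquad\log\frac{q_1}{\bar q}\le\frac{t\Sigma}{\bar q}\,3(e-1).$$

It remains to check that $\nu(1-e+e^2)\ge3(e-1)$.

* If $e^3\ge3$, then $\nu=1$ and the inequality reads $(e-2)^2\ge0$.
* Otherwise $\tau=e-1<4/9$. Since $e^3\ge1+3\tau$, we have $\nu\ge(2+6\tau)/(4+3\tau)$. Moreover
$$(2+6\tau)(1+\tau+\tau^2)-3\tau(4+3\tau)=2-4\tau-\tau^2+6\tau^3>\tfrac2{81}.$$

Thus $Q(g)\le Q(\bar g)\,\bar q/q_1=s^2/q_1$. This proves (22) and the lemma. ∎

## Appendix D. Proof of Theorem 3

Suppose that the event of the theorem has probability bounded below along a subsequence. Introduce the norm

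$$\|x\|_*=\Big(\frac1N\sum_i\frac{x_i^4}{a+z_i^2}\Big)^{1/4}+\Big(\frac1N\sum_ix_i^2\Big)^{1/2}.$$

W.h.p., the bound $\mathcal L(w)\le L$ implies that $\|h\|_*$, $|\mu|$ and $\|r\|_1/N$ are bounded. The states on the event are therefore tight. Choose $(m,\mu,p)$ in the support of one of their limit laws. It is accessible, and $|m|\le1-\eta$. We show that it is stable, which contradicts Theorem 2.

Every neighbourhood of this state is reached, jointly with the event, with probability bounded below. We may therefore also impose any finite number of estimates that hold w.h.p. Terms $o(1)$ vanish when $N\to\infty$ and then the neighbourhood shrinks.

For $v\in\mathcal V$ with $|v|^2=O(\delta)$, apply condition 2 to $w'=\sqrt{1-|v|^2}\,w+v$. The Euclidean gradient is $\mu w+o(1)$, so

$$\frac1N\sum_iD\big(y_i,h_i;(Gv)_i+O(\delta)h_i\big)\ge\frac{\mu+\gamma}2|v|^2-O(\delta^2)-o(1). \tag{24}$$

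For the loss (2), the expansion of $D$ is exact:

$$D(y,h;s)=\tfrac12fs^2+\frac{2hs^3+s^4/2}{a+z^2}. \tag{25}$$

We also need the following fact. If $\|J\|=O(\sqrt\delta)$ and $g$ is an independent standard Gaussian vector, then $\|Jg\|_*=O(\sqrt\delta)$ w.h.p. This follows from concentration of the $\ell^4$ norm.

**The bulk has a gap.** Let $H$ be the compression of the Hessian to $\mathcal V$. Let $\varphi$ be continuous and compactly supported, and take

$$v=\sqrt{\delta/N}\,\varphi(H)g,$$

with $g$ an independent standard Gaussian in $\mathcal V$. Equations (24) and (25), with Hölder's inequality, give

$$\delta\int(\lambda-\gamma)\varphi(\lambda)^2\rho(d\lambda)\ge-C\delta^{3/2}.$$

Letting $\delta\to0$ shows that $\lambda_-\ge\gamma$.

**Single labels are stable.** Fix $(y_0,h_0)\in\operatorname{supp}p$ and $s\in\mathbb R$. Let $S_0$ index the labels in a small ball around $(y_0,h_0)$. It contains a positive fraction of the samples. Form $S$ by keeping each element of $S_0$ independently with probability $\delta$, and put

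$$\delta'=|S|/N,\qquad c=P_B^\perp(\mathbf 1_S-\delta\mathbf 1_{S_0}).$$

By Khintchine's inequality, the part removed by the projection satisfies

$$\mathbb E\|P_B(\mathbf 1_S-\delta\mathbf 1_{S_0})\|_4^4\le C\sum_i(P_B)_{ii}^2\le CK.$$

Hence $\|c-\mathbf 1_S\|_*=O(\delta)+o(1)$.

On $\mathcal V$, decompose

$$G=G_0+\frac{c\,g^{\mathsf T}}{|c|},\qquad g=\frac{P_{\mathcal V}G^{\mathsf T}c}{|c|}.$$

Given the transcript and $S$, the vector $g$ is standard Gaussian in $\mathcal V$ and independent of $G_0$. The matrix $H_0=N^{-1}G_0^{\mathsf T}\operatorname{diag}(f)G_0-\mu$ has limiting spectrum $\rho$.

Choose a bounded continuous $\varphi$ that vanishes on $(-\infty,0]$ and equals $1/\lambda$ on $[\gamma/2,\infty)$. Take

$$v=\frac{s|c|}{\chi N}\,\varphi(H_0)g .$$

Concentration of quadratic forms gives $Gv=G_0v+(s+o(1))c$. Up to errors $O(\delta^{3/2})+o(1)$, it also gives

$$v^{\mathsf T}H_0v=\frac{s^2\delta'}\chi,\qquad|v|^2=\frac{s^2\delta'}{\chi^2}\int\frac{\rho(d\lambda)}{\lambda^2}\ge s^2\delta' .$$

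The displacement in (24) is thus $s\mathbf 1_S+G_0v$, up to a vector of $*$-norm $O(\delta)+o(1)$. Moreover $\|G_0v\|_*=O(\sqrt\delta)$.

Use (25) outside $S$, and the boundedness of the labels on $S$. By Hölder's inequality, the left side of (24) equals

$$\frac1N\sum_{i\in S}D(y_i,h_i;s)+\frac1{2N}\sum_if_i(G_0v)_i^2+O(\delta^{5/4})+o(1).$$

Consequently

$$\frac1{|S|}\sum_{i\in S}D(y_i,h_i;s)+\frac{s^2}{2\chi}\ge\frac\gamma2s^2-O(\delta^{1/4})-o(1).$$

Let $\delta\to0$, and then shrink the ball. This gives (4) with $b=1/\chi-\gamma$. The state is stable, which is the desired contradiction. ∎
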